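# Near-Minimax Adaptation of Activity Sensing Policies to Markov Users Who Are Unobserved During Sleep

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile device that sleeps to save energy and cellular data sees neither the user's activity nor its own tracking errors. This paper studies how fast such a device can adapt to an unknown Markov user. Let $d$ be a known bound on the complexity of the user class, such as the logarithm of the number of candidate models. Let $M$ be the larger of the battery capacity and the data burst allowance, the latter being at least five samples. For a fixed, known charging probability and data rate, we give an algorithm with regret

$$O\big((d\ln^2T)^{1/3}T^{2/3}+\sqrt{dMT}\big)$$

over $T$ slots against the optimal policy that knows the user. The chain may be time-varying, periodic or reducible, and the number of activities enters only through $d$. We prove that the bound is tight in $d$, $M$ and $T$ up to a factor $\ln^{2/3}T$. The lower bound uses worst-case classes on six activities, charging probability at most $1/5$, an inactive data limit, and batteries of size up to a constant fraction of $T$. For time-homogeneous users with a known mixing bound, the larger capacity drops out of the upper bound. This gives regret $\tilde O(T^{2/3})$ under an average data limit.

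**Index Terms:** Activity tracking, fast adaptation, energy harvesting, partial observation, minimax regret.

## I. Introduction

Activity-aware applications need a running estimate of what the user is doing. A mobile device cannot sense continuously, since its battery is charged intermittently and each synchronized sample uses cellular data. A good sensing policy therefore relies on the user's statistics. These are unknown at design time, differ between users, and change over time.

Abu Alsheikh, Niyato, Lin, Tan and Kim [1] posed this adaptation problem as a constrained Markov decision process. They proposed a Q-learning method based on battery thresholds and illustrated its speed by simulation. Two questions remain. Firstly, their policy takes the current activity as an input, although a sleeping device cannot detect it. Secondly, they give no rate of adaptation and no limit on what any method could achieve.

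Once the activity is hidden during sleep, three difficulties arise together. Errors made during sleep produce no feedback. Sleep periods can be long, so small model errors accumulate. Stored energy links decisions that are far apart in time. This paper resolves these difficulties with no ergodicity assumption. Its contributions are as follows.

- In Section III, we formulate tracking with hidden activities, a finite battery and a hard data limit. The user is an arbitrary time-varying Markov chain.
- In Section IV, we show that one unit of energy, one unit of data and one free observation each have bounded value, uniformly over users and capacities. We then bound the sensitivity of near-optimal policies to the user model through the laws of *pairs* of activities at dyadic lags.
- In Section V, we give an algorithm that probes such pairs. For a class of known complexity $d$, its regret is $\tilde O(d^{1/3}T^{2/3}+\sqrt{dMT})$. Both terms are necessary for worst-case classes when charging is scarce and the data limit is inactive. We also treat the average data limit of [1] for time-homogeneous mixing users.

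Section II reviews earlier work. Section VI discusses the results and their limits, and Section VII concludes. Proofs are in the Appendix.

## II. Related Work

We review sensing optimization first, then learning with hidden states, and finally the tools that we borrow.

### A. Mobile Sensing Optimization

Wang, Krishnamachari, Zhao and Annavaram [2] optimized the sampling of a Markov user under an energy budget when the transition matrix is given. Belief-based tracking of Markov sources remains an active topic [3]. Huang and Neely [4] showed that a battery of size $M$ brings an energy-harvesting network within $O(1/M)$ of its optimal utility when the network state is observed. Regret bounds are also known for related fully observed buffer problems, such as admission control [5].

### B. Learning with Hidden States

For restless Markov bandits, Ortner, Ryabko, Auer and Munos [6] obtained regret $\tilde O(\sqrt T)$, with constants that depend on mixing times and diameters. There the learner observes its rewards. Xiong, Chen, Gao and Zhou [7] obtained $\tilde O(T^{2/3})$ for partially observed decision processes under positivity and identifiability conditions. Krishnamachari and Wijewardena [8] obtained the same order for restless matchings under uniform positivity and contraction. Nam, Fleming and Brunskill [9] studied episodic learning with costly exact observations. The exponent $2/3$ for paid feedback is classical in problems without dynamics [10], and our first lower bound adapts that argument.

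### C. Analytical Tools

Bounding regret by Hellinger estimation error follows Foster, Kakade, Qian and Rakhlin [11]. Tempered posteriors were analyzed by Zhang [12]. Hellinger bounds have been combined with total-variance arguments in model-based reinforcement learning [13]. We use a subadditivity theorem of Daskalakis and Pan [14]. Our dyadic decomposition resembles the one in the stochastic sewing lemma [15].

To our knowledge, no earlier result gives sublinear regret for this tracking problem without a mixing assumption, or determines its dependence on storage. The main new ingredients are Lemmas 2 and 3.

## III. Problem Formulation and Optimization

### A. Overview

The device holds two reserves, energy and data credit. Sensing uses one unit of each and reveals the current activity. Table I lists the main symbols.

**Table I. Main symbols.**

| Symbol | Definition |
|---|---|
| $\mathcal U$, $X_t$ | Finite activity set and activity in slot $t$ |
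| $P_t$, $P_{s,t}$ | Transition matrices from $t-1$ to $t$ and from $s$ to $t$ |
| $p$, $B$ | Charging probability and battery capacity |
| $D$, $A$ | Data rate and burst allowance |
| $M$ | $\max\{A,B\}$ |
| $b_t$ | Vector of the two reserves at the end of slot $t$ |
| $\mathcal M$, $d$ | Model library and class complexity |
| $k$, $m$ | Stage length and block length |

### B. System Model

A *model* is a sequence $P=(P_1,\dots,P_T)$ of stochastic matrices on $\mathcal U$, where $T\ge3$. The activities form the corresponding Markov chain from an arbitrary initial state $X_0$. The device does not influence them.

Fix $p,D\in(0,1]$, $B\ge1$ and $A\ge5$. Both reserves start at zero. Slot $t$ proceeds as follows.

1. The reserves receive $(e_t,D)$ and are truncated at $(B,A)$. The observed arrivals $e_t$ are independent Bernoulli($p$) variables, independent of the activities.
2. The device chooses an action $\delta_t$ from a finite set. The action *sense* requires both reserves to be at least one. It subtracts one from each and reveals $X_t$. Every other action is a *sleep* action, which is always feasible and reveals nothing.
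3. The device incurs cost $c(X_t,\delta_t)\in[0,1]$. It knows the function $c$ but does not observe the cost while asleep.

Thus any $n$ consecutive slots contain at most $Dn+A$ samples. The detection error of [1] is the case of one sleep action of cost one. In the *tracking cost*, sensing costs zero, and each sleep action reports an activity and costs one if the report is wrong.

Throughout, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the known parameters $p$ and $D$. We put

$$\omega=2\lceil\max\{1/D,\,3/p\}\rceil .$$

### C. Optimal Activity Tracking Policy and Regret

Let $\mathrm{OPT}(P)$ be the least expected total cost of a feasible policy that knows $P$ and $X_0$. This policy may be randomized and history-dependent. The *regret* of a learner is

$$\mathcal R(P)=\mathbb E_P\sum_{t=1}^Tc(X_t,\delta_t)-\mathrm{OPT}(P).$$

**Definition 1.** A class of models has *complexity at most* $d\ge1$ if there is a finite library $\mathcal M$ of models such that every $P$ in the class satisfies

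$$\ln|\mathcal M|+\min_{Q\in\mathcal M}\mathrm{KL}(P\|Q)\le d .$$

Here KL is the relative entropy between the laws of $X_1,\dots,X_T$ given $X_0$.

A list of $n\ge3$ user types has complexity at most $\ln n$. For a second example, call a model *$S$-piece* if $P_t$ changes at most $S-1$ times, at unknown slots. The $S$-piece models on $U$ activities have complexity at most

$$d=S(U^2+1)\ln(UT+1)+2. \tag{1}$$

To see this, round each entry of $(1-1/T)P_t$ up to a multiple of $1/(UT)$. Add the missing mass of each row to its first entry. This gives a model $Q$ with $\mathrm{KL}(P\|Q)\le-T\ln(1-1/T)\le2$, and there are at most $T^{S}(UT+1)^{SU^2}$ such models.

## IV. Sensitivity of the Tracking Policy: A Multiscale Approach

This section treats policies that are planned with a given model. We first bound the value of resources and information, and then the effect of a wrong model.

### A. Value of Energy, Data and Information

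Fix a model and a final slot. For the analysis, we allow a fixed set of *free slots*, at the end of which the activity is revealed at no cost. Let $V_t(\mu,b)$ be the least expected cost after slot $t$ when $X_t$ has conditional law $\mu$ and the reserves are $b\in[0,B]\times[0,A]$. We write $V_t(x,b)$ when $\mu$ is the point mass at $x$.

**Lemma 2.** *The function $V_t$ is non-increasing in $b$. There is a constant $\kappa\ge1$, depending only on $p$ and $D$, such that*

$$|V_t(\mu,b)-V_t(\mu,b')|\le\kappa\quad\text{whenever }\|b-b'\|_\infty\le1, \tag{2}$$

$$0\le V_t(\mu,b)-\sum_x\mu(x)V_t(x,b)\le\kappa. \tag{3}$$

*Proof:* See the Appendix.

One sample may inform arbitrarily many later reports, so the lemma does not follow from dropping a sample. The proof postpones the shortfall until it can be absorbed cheaply.

Each slot changes each reserve by at most one. By (2) and (3), the expected cost of any feasible action in slot $t+1$, followed by optimal play, differs from $\sum_y(\mu P_{t+1})(y)V_{t+1}(y,b)$ by a number in $[-\kappa,1+2\kappa]$. This has two consequences. Firstly, iteration gives

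$$\|V_s(\cdot,b)-P_{s,t}V_t(\cdot,b)\|_\infty\le3\kappa(t-s). \tag{4}$$

Secondly, each feasible action is within $4\kappa$ of the best one. Hence a policy that departs from the optimal action in $n$ slots on average is within $4\kappa n$ of optimal.

### B. Dependence on the User Model

A *stage* consists of $k=2^J$ slots, numbered $1,\dots,k$, where $J\ge1$. Slot $0$ is the slot before it. A *random dyadic interval* $[s,t]$ is drawn by choosing $j$ uniformly from $\{0,\dots,J-1\}$, and then an interval $[i2^j,(i+1)2^j]\subseteq[0,k]$ uniformly.

Write $H^2(\mu,\nu)=1-\sum\sqrt{\mu\nu}$ for the squared Hellinger distance. For models $P,Q$ and a starting activity $X_0=x$, define

$$h^2=\mathbb E_{[s,t]}\,H^2\big(\mathrm{Law}_P(X_s,X_t,X_k),\ \mathrm{Law}_Q(X_s,X_t,X_k)\big). \tag{5}$$

Let $f$ be the value function at slot $k$ of any later problem of the kind in Lemma 2. The *stage problem* starts from a known pair $(x,b)$ and minimizes the expectation of

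$$F=\sum_{t=1}^kc(X_t,\delta_t)+f(X_k,b_k).$$

**Lemma 3.** *Suppose that a policy is within $\rho$ of optimal for the stage problem under at least one of $P$ and $Q$. Then, for this policy,*

$$\Big|\mathbb E_PF-\mathbb E_QF-\big[(P_{0,k}-Q_{0,k})f(\cdot,b)\big](x)\Big|=O(1+\rho+k^2J^2h^2).$$

*Proof:* See the Appendix.

The distance $h$ involves only four slots and does not depend on the policy. The same four samples therefore give evidence about the learner's policy and about the unknown optimal policy.

## V. Fast Adaptation: Regret Analysis

### A. Adaptation by Dyadic Probing

The horizon is divided into *blocks* of $m$ slots, and each block into stages. The first stage of a block is *idle*, and the others are *working*. Each working stage is assigned an independent random dyadic interval $[s,t]$ in advance. Its *probe slots* are $0,s,t,k$.

A working stage is *recorded* if energy arrives in all its probe slots. For a recorded stage $i$, set

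$$L_i(Q)=Q_{0,s}(X_0,X_s)\,Q_{s,t}(X_s,X_t)\,Q_{t,k}(X_t,X_k),$$

where $Q_{r,r}$ is the identity. For an unrecorded stage, set $L_i(Q)=1$.

**Algorithm 1: Adaptation by dyadic probing.**

*Input:* a library $\mathcal M$, a stage length $k=2^J>3\omega$, and a multiple $m$ of $k$ with $m\ge\max\{k^2,M\}$.

1. At the start of each block, draw $Q\in\mathcal M$ with probability proportional to $\prod_iL_i(Q)^{1/4}$. The product runs over the working stages of earlier blocks.
2. Solve the dynamic program of this block under $Q$, treating the last slot of every stage as free.
3. In each slot, apply the first rule that fits.
   - (a) In a probe slot, sense if energy arrives, and sleep otherwise.
   - (b) Sleep in idle stages, in the $3\omega$ slots before any probe slot, and after the last complete block.
   - (c) If the device has not yet sensed in this stage, sense if possible, and sleep otherwise.
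   - (d) Take the $Q$-optimal action for the current reserves, the last detected activity and its slot.

Free slots are used only in planning. Rule (a) is always feasible. Indeed, the preceding $3\omega$ slots supply at least six data credits and contain at most four samples, so the credit is at least $\min\{6,A\}-4\ge1$.

### B. Regret of the Adaptive Policy

For working stage $i$, let $h_i$ be the distance (5) between the true model and the drawn model, started from the true activity in slot $0$ of that stage. For each block, put

$$\gamma=\mathbb E\min\Big\{1,\sum_ih_i^2\Big\},$$

where the sum is over its working stages.

**Lemma 4.** *In each complete block, the expected cost of Algorithm 1 exceeds that of an optimal informed policy by*

$$O\big(k+M+m/k+(m+k^2J^2)\gamma\big).$$

*Proof:* See the Appendix.

**Lemma 5.** *If $P$ and $\mathcal M$ satisfy the inequality in Definition 1, then the sum of $\gamma$ over all complete blocks is at most $4d/p^4$.*

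*Proof:* See the Appendix.

**Theorem 6.** *Let $B\ge1$ and $A\ge5$. For every class of complexity at most $d$, there is a learner, using $\mathcal M$, $d$ and $T$, that respects both reserves in every slot and satisfies*

$$\mathcal R(P)=O\Big((d\ln^2T)^{1/3}T^{2/3}+\sqrt{dMT}\Big)$$

*for every $P$ in the class.*

*Proof:* See the Appendix.

### C. Average Data Limits and Unlimited Batteries

The data limit of [1] constrains only the average usage. We recover it for time-homogeneous users. Say that a transition matrix $P$ has *mixing bound* $\tau$ if any two rows of $\tau^{-1}\sum_{j=1}^\tau P^j$ are within total variation distance $1/2$. Every chain with one recurrent class has such a bound, even if it is periodic.

**Theorem 7.** *In Theorem 6, suppose that every model in the class is time-homogeneous with known mixing bound $\tau$. Let $K=\min\{A,B\}$ be finite, and allow the larger capacity to be infinite. There is a feasible learner with*

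$$\mathcal R(P)=O\Big(\big(d(\tau+K+\ln^2T)\big)^{1/3}T^{2/3}\Big).$$

*If $A=\infty$, the bound also holds against every informed policy that respects the battery and takes at most $DT$ samples in expectation.*

*Proof:* See the Appendix.

### D. Limits of Adaptation

**Theorem 8.** *Consider the tracking cost on six activities, with $D=1$, $p\le1/5$ and integer $B\ge1$. Let $T$ exceed a constant depending on $p$, and let $1\le S\le T/2$ be an integer.*

1. *There is a class of $2^S$ models, all $S$-piece, on which every learner has worst-case regret $\Omega(S^{1/3}T^{2/3})$. For $S=1$, these models have mixing bound two.*
2. *If $B\le pT/9$, there is a class of at most $2^S$ models on which every learner has worst-case regret*

$$\Omega\Big(\min\big\{T,\ S^{1/3}T^{2/3}+\sqrt{SBT}\big\}\Big).$$

*Proof:* See the Appendix.

These classes have complexity at most $S$. Since $D=1$ makes the data limit inactive, we may take $A=5$. Theorem 6 is therefore tight in $d$, $M$ and $T$ up to a factor $\ln^{2/3}T$ in this range. The exponent of $T$ in Theorem 7 is also optimal.

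**Corollary 9.** *Under the assumptions of Theorem 8, let $B\le(T/S)^{1/3}$. The minimax regret over all $S$-piece users, with $S$ known, is between $\Omega(S^{1/3}T^{2/3})$ and $O(S^{1/3}T^{2/3}\ln T)$.*

*Proof:* Combine (1), Theorem 6 with $A=5$, and part 1 of Theorem 8. ∎

## VI. Discussion

### A. Adaptation Time

By Theorem 6, the excess cost per slot is at most $\varepsilon$ over a horizon of

$$\tilde O\big(d/\varepsilon^3+dM/\varepsilon^2\big)$$

slots. The first term pays for checking reports that the device would otherwise never check. The second pays for learning when to save reserves. Storage does not affect the order of the bound until $M$ exceeds $1/\varepsilon$.

The bound does not depend on how long the optimal policy sleeps or on how rare an activity is. It also needs no threshold structure.

### B. Scope of the Results

Algorithm 1 enumerates its library. For unrestricted transition matrices, the library in (1) is exponential in $U^2$, so we do not claim computational efficiency. The dependence on $p$ and $D$ has not been optimized. The lower bound $\sqrt{SBT}$ uses a user with a time-dependent routine. We do not claim it for time-homogeneous chains on a fixed number of activities.

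## VII. Conclusions and Future Work

We have shown that a device with a finite battery and a hard data limit can compete with the optimal informed sensing policy while observing nothing during sleep. This holds for every Markov user class of known complexity, without mixing. For worst-case classes under scarce charging, the rate is determined up to a logarithmic factor.

Open questions include a polynomial-time algorithm, adaptation to an unknown $d$, and the exact dependence on the number of activities for time-homogeneous users.

## Appendix

### A. Facts on Hellinger Distance

The distance $H$ does not increase under marginalization, and $\|\mu-\nu\|_1\le3H(\mu,\nu)$. If $|g|\le a$, then

$$|\mathbb E_\mu g-\mathbb E_\nu g|\le3H\sqrt{\mathrm{Var}_\nu\, g}+4aH^2. \tag{6}$$

To prove (6), center $g$ under $\nu$, write $\mu-\nu=2\sqrt\nu(\sqrt\mu-\sqrt\nu)+(\sqrt\mu-\sqrt\nu)^2$, and apply Cauchy–Schwarz to the first term.

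We also use the following case of the subadditivity theorem in [14]. For two finite Markov chains with the same initial state, not necessarily time-homogeneous,

$$H^2\big(\mathrm{Law}_P(X_{1},\dots,X_k),\mathrm{Law}_Q(X_{1},\dots,X_k)\big)\le\sum_{t=1}^kH^2\big(\mathrm{Law}_P(X_{t-1},X_t),\mathrm{Law}_Q(X_{t-1},X_t)\big). \tag{7}$$

### B. Proof of Lemma 2

A device can ignore extra reserves or information. This gives monotonicity and the left inequality of (3).

By the Markov property, the dynamic program is unchanged if sensing reveals the whole past of the chain. We assume that it does. We also extend the arrivals beyond the final slot, with no further costs.

For (2), let a *leader* with reserves $b$ follow a deterministic optimal policy, and sleep after the final slot. We construct a *follower* with the same initial information and reserves $b'\ge b-(1,1)$. Below, $b$ and $b'$ denote their current reserves.

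*The follower's policy.* The follower is *synchronized* if it knows the leader's history. Consider a slot $t$ in which the leader senses and the follower is synchronized. Call it *busy* if, given the follower's information before acting, the leader senses again in $(t,t+\omega]$ with probability at least $1/8$.

A synchronized follower copies the leader, except that it starts an *outage* in slot $t$ when all of the following hold:

- the leader senses;
- the inequality $b'\ge b$ fails;
- the slot is busy, or the follower cannot sense.

In an outage, the follower draws $j$ uniformly from $\{1,\dots,\omega\}$. It sleeps until the first slot from $t+j$ onward in which it can sense. It senses there and is synchronized again.

After the skipped sample, $b'\ge b$ holds until the follower senses. Hence $b'\ge b-(1,1)$ holds always. Once the follower is synchronized with $b'\ge b$, there are no more outages. The two costs differ only during outages, and each outage has conditional expected length at most $3\omega$. It remains to count outages.

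*Outages at busy slots.* With conditional probability at least $1/(8\omega)$, the leader senses in slot $t+j$. The follower can then sense in the same slot, and $b'\ge b$ afterwards. This outage is then the last one. So the expected number of busy outages is at most $8\omega$.

*Other outages.* Suppose that an outage starts at a non-busy slot $t_0$. Let $t_1<t_2<\cdots$ be the leader's later sensing slots. Call $t_n$ *calm* if the leader sleeps throughout $(t_n,t_n+\omega]$ and energy arrives in each half of that window. Since $(1-p)^{\omega/2}\le1/16$, a non-busy slot is calm with conditional probability at least $3/4$. Each half also supplies at least one data credit.

With probability at least $3/(4\omega)$, we have $j=1$ and $t_0$ is calm. The follower then senses in the first half of the window, and both its reserves are at least one at $t_1$.

Now consider the period in which it copies the leader. A reserve of the follower that reaches its capacity stays at least as large as the leader's, so it cannot cause an outage. Any other reserve loses nothing to truncation. Its level before acting at $t_n$ is therefore at least

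$$1+\Sigma_n,\qquad \Sigma_n=\sum_{l=1}^{n-1}\big(2\cdot\mathbf 1\{t_l\text{ is calm}\}-1\big).$$

Thus the follower can sense as long as $\Sigma_n\ge0$. The value of $\Sigma_n$ is known at $t_n$. Stopped at the first busy slot or outage, $3^{-\Sigma_n}$ is a supermartingale. So the stopped walk becomes negative with probability at most $1/3$.

It follows that, with conditional probability at least $1/(2\omega)$, a non-busy outage is the last outage or is followed by a busy one. The expected number of non-busy outages is thus at most $2\omega(8\omega+1)$. This proves (2).

For (3), let the leader know the current activity, and give the follower the same reserves. The follower senses at its first opportunity, which takes at most $\omega$ slots on average. It is then synchronized with $b'\ge b-(1,1)$, and the argument above applies. ∎

### C. Proof of Lemma 3

The statement is symmetric in $P$ and $Q$, so assume that the policy is within $\rho$ of optimal under $Q$. Let $V_t$ be the value function of the stage problem under $Q$, with $V_k=f$. It is the value function of $Q$ followed by the later problem, with slot $k$ free. Hence (2)–(4) apply.

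Define

$$G_{s,t}=V_t(X_t,b_s)-[Q_{s,t}V_t(\cdot,b_s)](X_s),$$

$$z_t=c(X_t,\delta_t)+V_t(X_t,b_t)-V_{t-1}(X_{t-1},b_{t-1})-G_{t-1,t}.$$

By (2) and (4), $|z_t|\le5\kappa$ on every path. With $Z=\sum_{t=1}^kz_t$,

$$F=V_0(x,b)+Z+\sum_{t=1}^kG_{t-1,t}. \tag{8}$$

Let $\mathcal F_t$ contain all activities and arrivals through slot $t$, and the policy's random seed. Under $Q$, each $G_{t-1,t}$ has mean zero given $\mathcal F_{t-1}$.

*Step 1: the term $Z$.* Put $R_t=\mathbb E_Q[\sum_{r>t}z_r\mid\mathcal F_t]$. Then

$$R_t=\mathbb E_Q\Big[\sum_{r>t}c(X_r,\delta_r)+f(X_k,b_k)\,\Big|\,\mathcal F_t\Big]-V_t(X_t,b_t)\ge0 .$$

Let $\mu_t$ be the device's belief under $Q$. Switching to optimal play after slot $t$ saves at most $\rho$ on average. So (3) gives

$$\mathbb E_QR_t\le\rho+\mathbb E_Q[V_t(\mu_t,b_t)-V_t(X_t,b_t)]\le\rho+\kappa .$$

Since $R_t\ge0$ and $|z_t|\le5\kappa$,

$$\mathbb E_QZ^2=\sum_t\mathbb E_Q[z_t^2+2z_tR_t]=O\big((1+\rho)k\big).$$

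Each unit interval has weight $1/(kJ)$ in (5). By (7), the squared Hellinger distance between the laws of the whole stage is at most $kJh^2$. Adjoining the independent arrivals and seed does not change this distance. Since $|Z|\le5\kappa k$, (6) yields

$$|\mathbb E_PZ-\mathbb E_QZ|=O\big(kh\sqrt{J(1+\rho)}+k^2Jh^2\big)=O(1+\rho+k^2Jh^2). \tag{9}$$

*Step 2: the terms $G$.* Take a dyadic interval $[s,t]$ of length at least two, possibly $[0,k]$, with midpoint $u$. Direct expansion gives

$$G_{s,u}+G_{u,t}-G_{s,t}=\big(g(X_u)-[Q_{s,u}g](X_s)\big)+\big(g'(X_t)-[Q_{u,t}g'](X_u)\big), \tag{10}$$

where

$$g=V_u(\cdot,b_s)-Q_{u,t}V_t(\cdot,b_s),\qquad g'=V_t(\cdot,b_u)-V_t(\cdot,b_s).$$

Each bracket in (10) belongs to one half $I=[r,r']$ of the interval. Its function is $\mathcal F_r$-measurable, and has sup norm at most $3\kappa|I|$ by (2) and (4).

Let $H_I$ be the Hellinger distance between the two laws of $(X_r,X_{r'})$. The triangle inequality bounds

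$$\mathbb E_P\|P_{r,r'}(X_r,\cdot)-Q_{r,r'}(X_r,\cdot)\|_1$$

by the $\ell_1$ distance between these two laws plus that between the two laws of $X_r$. This is at most $6H_I$. So the $P$-expectation of the bracket is at most $18\kappa|I|H_I$ in absolute value.

Sum (10) over all dyadic intervals of length at least two. The left sides telescope, and each proper dyadic interval occurs once as a half. Therefore

$$\Big|\mathbb E_P\sum_tG_{t-1,t}-\mathbb E_PG_{0,k}\Big|\le18\kappa\sum_I|I|H_I\le18\kappa kJh. \tag{11}$$

The last step uses Cauchy–Schwarz and the fact that $I$ has weight $|I|/(kJ)$ in (5).

Finally, $\mathbb E_PG_{0,k}=[(P_{0,k}-Q_{0,k})f(\cdot,b)](x)$ and $kJh\le1+k^2J^2h^2$. Combining (8), (9) and (11) proves the lemma. ∎

### D. Proof of Lemma 4

Run the learner and the informed policy on the same activities and arrivals. Number the stages of the block $0,\dots,N$. The idle stage costs at most $k$.

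At the end of stage $i$, let $X^i$ be the activity, $b^i$ the learner's reserves, and $\bar b^i$ the informed policy's reserves. Let $V^i$ be the value function planned under $Q$ for that slot. Write $P^{(i)}$ and $Q^{(i)}$ for the transition matrices across stage $i$. Let $\mathbb E_{i-1}$ denote expectation given $Q$, all probe intervals, and the full history before stage $i$.

*Step 1: one stage.* Apply Lemma 3 with $f=V^i$. Rules (a)–(c) are used in $O(1)$ slots of a working stage on average. Hence the learner's stage policy is within $O(1)$ of optimal under $Q$. Its stage cost $c_i$ satisfies

$$\mathbb E_{i-1}[c_i+V^i(X^i,b^i)]\le V^{i-1}(X^{i-1},b^{i-1})+[(P^{(i)}-Q^{(i)})V^i(\cdot,b^{i-1})](X^{i-1})+\epsilon_i,$$

where $\epsilon_i=O(1+k^2J^2h_i^2)$.

The informed policy does no better than the $P$-optimal policy of the same stage problem. Apply Lemma 3 to the latter policy, whose value under $Q$ is at least $V^{i-1}$. The informed stage cost $\bar c_i$ then satisfies

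$$\mathbb E_{i-1}[\bar c_i+V^i(X^i,\bar b^i)]\ge V^{i-1}(X^{i-1},\bar b^{i-1})+[(P^{(i)}-Q^{(i)})V^i(\cdot,\bar b^{i-1})](X^{i-1})-\epsilon_i.$$

Define

$$Y_i=V^i(X^i,b^i)-V^i(X^i,\bar b^i),\qquad g_i=V^i(\cdot,b^{i-1})-V^i(\cdot,\bar b^{i-1}),$$

and $\Delta_i=[(P^{(i)}-Q^{(i)})g_i](X^{i-1})$. By (2), both $|Y_i|$ and $\|g_i\|_\infty$ are at most $a:=2\kappa M$. Subtracting the two inequalities gives

$$\mathbb E_{i-1}[c_i-\bar c_i+Y_i]\le Y_{i-1}+\Delta_i+2\epsilon_i. \tag{12}$$

*Step 2: stopping.* Let $\sigma$ be the largest $n\le N$ with $\sum_{i=1}^nh_i^2\le1$. The event $\{i\le\sigma\}$ is determined before stage $i$. Moreover,

$$\mathbb E\sum_{i=1}^\sigma h_i^2\le\gamma,\qquad\Pr(\sigma<N)\le\gamma .$$

Sum (12) through stage $\sigma$, and charge at most $m$ for the remaining stages. The excess cost of the block is at most

$$k+2a+m\gamma+O(N+k^2J^2\gamma)+\Xi,\qquad\text{where }\ \Xi=\mathbb E\sum_{i=1}^\sigma|\Delta_i|. \tag{13}$$

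*Step 3: total variance.* Let $W_0=Y_0$ and $W_i=g_i(X^i)$. Let $v_i$ be the conditional variance of $W_i$ under $\mathbb E_{i-1}$. By (2) and (4),

$$|W_{i-1}-Y_{i-1}|\le2\kappa k,\qquad\big|[Q^{(i)}g_i](X^{i-1})-Y_{i-1}\big|\le6\kappa k .$$

Thus $|\mathbb E_{i-1}W_i-W_{i-1}|\le|\Delta_i|+8\kappa k$, and

$$v_i\le\mathbb E_{i-1}W_i^2-W_{i-1}^2+2a(|\Delta_i|+8\kappa k).$$

Summing gives

$$\mathbb E\sum_{i=1}^\sigma v_i\le a^2+2a(\Xi+8\kappa m).$$

The Hellinger distance between $P^{(i)}(X^{i-1},\cdot)$ and $Q^{(i)}(X^{i-1},\cdot)$ is at most $h_i$. Since $a\le2\kappa m$, (6) gives

$$|\Delta_i|\le3h_i\sqrt{v_i}+4ah_i^2\le\frac{v_i}{8\kappa m}+26\kappa mh_i^2 .$$

Hence $\Xi\le\Xi/2+3a+26\kappa m\gamma$, so $\Xi=O(M+m\gamma)$. Substituting this into (13) completes the proof. ∎

### E. Proof of Lemma 5

The likelihoods $L_i$ depend only on activities, arrivals and probe intervals. Fix a block and a model $Q\in\mathcal M$. Condition on the activities, arrivals and intervals of earlier blocks.

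For each working stage, let $\ell_i=L_i(Q)/L_i(P)$, and let $\xi_i$ indicate an arrival in its slot $0$. Given the interval, all its other probe slots receive energy with probability at least $p^3$, independently of the activities. Conditionally on the activities, arrivals and intervals of earlier stages, $\sqrt{\ell_i}$ therefore has mean at most $1-p^3\xi_ih_i^2$. It follows that

$$\mathbb E\Big[\prod_i\sqrt{\ell_i}\ \exp\Big(p^3\sum_i\xi_ih_i^2\Big)\Big]\le1 .$$

By Cauchy–Schwarz, and since $e^{-y}\le1-y/2$ on $[0,1]$,

$$\mathbb E\prod_i\ell_i^{1/4}\le\Big(\mathbb E\,e^{-p^3\sum_i\xi_ih_i^2}\Big)^{1/2}\le1-\frac{p^3}4\,\mathbb E\min\Big\{1,\sum_i\xi_ih_i^2\Big\}.$$

The minimum is at least $\sum_i\xi_ih_i^2/\max\{1,\sum_ih_i^2\}$. Because the first stage is idle, all the $\xi_i$ belong to the current block. They have mean $p$ and are independent of the activities. Thus

$$\mathbb E\prod_i\ell_i^{1/4}\le1-\frac{p^4}4\,\mathbb E\min\Big\{1,\sum_ih_i^2\Big\}. \tag{14}$$

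Let $\Phi_n=|\mathcal M|^{-1}\sum_Q\prod_i\ell_i(Q)^{1/4}$, with the product over the first $n$ blocks. The ratio $\Phi_n/\Phi_{n-1}$ is the average of the block's product under the sampling weights of Algorithm 1. Writing $\gamma_n$ for the value of $\gamma$ in block $n$, (14) and $\ln y\le y-1$ give

$$\mathbb E\ln\Phi_n-\mathbb E\ln\Phi_{n-1}\le-p^4\gamma_n/4 .$$

Let $Q^\circ$ attain the minimum in Definition 1. Data processing and the chain rule give $-\mathbb E\sum_i\ln\ell_i(Q^\circ)\le\mathrm{KL}(P\|Q^\circ)$. Hence $\Phi_n>0$ almost surely, and $\mathbb E\ln\Phi_n\ge-d$. Since $\Phi_0=1$, summing over blocks proves the lemma. ∎

### F. Proof of Theorem 6

Put $k_0=(T/(d\ln^2T))^{1/3}$. If $k_0\le6\omega$ or $dM>T$, the claimed bound is $\Omega(T)$, and any policy satisfies it.

Otherwise, let $k$ be the largest power of two not exceeding $k_0$. Let $m$ be the least multiple of $k$ that is at least $\max\{k^2,\sqrt{MT/d}\}$. Then $k>3\omega$ and $m\ge M$.

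Sum Lemma 4 over the complete blocks, apply Lemma 5, and add $m$ for the remaining slots. This gives

$$\mathcal R(P)=O\Big(\frac{(k+M)T}m+\frac Tk+(m+k^2J^2)d\Big)=O\Big(\frac Tk+k^2J^2d+\sqrt{dMT}\Big).$$

Since $J=O(\ln T)$, the first two terms on the right are $O(T/k_0)$. ∎

### G. Proof of Theorem 7

We may assume $d(\tau+K)\le T$, since otherwise the bound is trivial. Put

$$M'=5\big((\tau+K)^2T/d\big)^{1/3}\ge5(\tau+K).$$

If the larger capacity is at most $M'$, Theorem 6 gives the result. Otherwise, run that theorem's learner with the larger reserve truncated at $M'$. This is feasible for the real device. Let $\mathrm{OPT}'$ be the informed optimum of the truncated system.

Write $\iota_t$ for the supply to the larger reserve, so that $\iota_t=e_t$ or $\iota_t=D$. Let $\pi$ be any informed policy that respects the smaller reserve and takes at most $\mathbb E\sum_t\iota_t$ samples on average. This includes every benchmark in the theorem. We show that

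$$\mathrm{OPT}'\le\mathrm{cost}(\pi)+O\big(M'+(\tau+K)T/M'\big). \tag{15}$$

Adding the bound of Theorem 6 for capacity $M'$ then proves the theorem.

Let $V^n(\mu,y,z)$ be the optimal cost of $n$ remaining slots in the truncated system. Here $y$ is the truncated reserve and $z$ is the other one. We have $0\le V^n-V^{n-1}\le1$. By (4), for fixed reserves, $\|V^n-PV^n\|_\infty\le4\kappa$ as a function of the activity.

Thus $V^n$ is within $4\kappa\tau$ of $\tau^{-1}\sum_{j=1}^\tau P^jV^n$. The range of the latter over activities is at most half that of $V^n$. So the range of $V^n$ is at most $16\kappa\tau$. By Lemma 2, changing $(\mu,z)$ changes $V^n$ by $O(\tau+K)$, and $V^T\ge\mathrm{OPT}'-O(M')$ in every state.

Let $v=T^{-1}\sum_{n=0}^{T-1}V^n$. Take any one-slot decision rule that is feasible for the smaller reserve, and let $\chi$ be its sensing indicator. For $y\in[1,M'-1]$, the rule is feasible and $y$ is not truncated. Averaging the Bellman inequalities over $n$ gives

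$$v(\mu,y,z)+\frac{\mathrm{OPT}'-O(M')}T\le\mathbb E\big[c+v(\mu',y+\iota-\chi,z')\big]. \tag{16}$$

Let $\bar v(\mu,z)$ be the average of $v$ over $y\in[1,M'-1]$. For $|j|\le1$, shifting $y$ by $j$ changes this average by

$$\frac1{M'-2}\Big(\int_{M'-1}^{M'-1+j}v\,dy-\int_1^{1+j}v\,dy\Big)=-j\lambda+O\Big(\frac{\tau+K}{M'}\Big).$$

Here

$$\lambda=\frac{v(\mu_0,1,0)-v(\mu_0,M'-1,0)}{M'-2}\ge0$$

for one fixed belief $\mu_0$. Averaging (16) over $y$ therefore yields

$$\bar v(\mu,z)+\frac{\mathrm{OPT}'}T\le\mathbb E\big[c+\bar v(\mu',z')+\lambda(\chi-\iota)\big]+O\Big(\frac{M'}T+\frac{\tau+K}{M'}\Big).$$

Sum this along $\pi$. The terms $\bar v$ telescope to $O(\tau+K)$, and the terms containing $\lambda$ have non-positive total expectation. This proves (15). ∎

### H. Proof of Theorem 8

The activities are $1,\dots,6$, and $X_0=5$. In both parts, the horizon is divided into segments, each with an independent uniform sign $\theta=\pm1$. It suffices to bound the regret averaged over these signs.

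**Part 1.** Use $S$ segments of $2\nu$ slots, where $\nu=\lfloor T/(2S)\rfloor$. Any remaining slots continue the last chain. Put $\varepsilon=\nu^{-1/3}/8$.

From activities $5$ and $6$, the chain moves uniformly to $\{1,2,3,4\}$. From any other activity, it moves to $5$ with probability $1/2+\theta\varepsilon$, and to $6$ otherwise. All rows of $(P+P^2)/2$ are equal.

Measure savings relative to always sleeping with the best report. Sensing saves $3/4$ in an odd slot and at most $1/2$ in an even slot. A suboptimal report in an even slot loses at least $2\varepsilon$. Let $n_o$, $n_e$ and $n_w$ count these three events.

*Sensing in even slots is costly.* The *greedy* policy senses whenever possible in odd slots, and never in even slots. Let $\Gamma_t(b)$ be its expected number of samples after slot $t$ plus its expected final level, starting from battery level $b$.

Couple greedy runs from levels $b$ and $b-1$. The extra unit is counted unless it overflows, so $\Gamma_t(b)-\Gamma_t(b-1)\le1$. Until the runs merge, the upper run senses in every odd slot. If $t$ is even, overflow of the extra unit therefore requires that arrivals outnumber non-arrivals in some initial stretch after $t$. This has probability at most $p/(1-p)\le1/4$. Hence

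$$\Gamma_t(b)-\Gamma_t(b-1)\ge3/4\qquad\text{for even }t .$$

For any policy, it follows that $\frac34n_o+\frac9{16}n_e+\frac34\Gamma_t(b_t)$ is a supermartingale, with the counts taken through slot $t$. The expected savings are thus at most

$$\tfrac34\Gamma_0(0)-\tfrac1{16}\mathbb En_e-2\varepsilon\,\mathbb En_w .$$

The greedy policy's final level is at most the maximum over $r\ge0$ of the arrivals in the last $r$ slots minus $\lfloor r/2\rfloor$. By a Chernoff bound, this has mean $O(1)$. With the best reports, the greedy policy therefore saves $\frac34\Gamma_0(0)-O(1)$. So

$$\mathcal R\ge\tfrac1{16}\mathbb En_e+2\varepsilon\,\mathbb En_w-O(1). \tag{17}$$

*Testing a sign.* Fix one segment and all other signs. If, under $\theta=1$, the learner senses in at least $\nu^{2/3}$ even slots of the segment on average, the segment contributes at least $\nu^{2/3}/16$ to (17) under that sign.

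Otherwise, consider the learner's history through the segment. The relative entropy between its laws under the two signs is at most $16\varepsilon^2\nu^{2/3}=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. So in each even slot,

$$\Pr\nolimits_{+}(\text{the action is not report }5)+\Pr\nolimits_{-}(\text{the action is not report }6)\ge1/2 .$$

Each such action contributes at least $\min\{1/16,2\varepsilon\}\ge\varepsilon/2$ to (17).

In both cases, the segment contributes at least $\nu^{2/3}/64$ on average over its sign. Summing over segments proves part 1.

**Part 2.** Let $c_0$ be a large constant depending on $p$. If $B<c_0(T/S)^{1/3}$, part 1 gives the claim. Assume otherwise.

Put $\Lambda=\lceil2B/p\rceil$. A *cycle* consists of three phases of $\Lambda$ slots.

1. The activity is always $5$.
2. The activities are independent and uniform on $\{1,2\}$.
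3. With probability $\alpha=2/3+\theta\varepsilon$, the phase is *lively*, and its activities are independent and uniform on $\{1,2,3,4\}$. Otherwise the activity is always $5$.

This is a time-varying Markov chain, because any activity in the third phase identifies its type.

The horizon holds $n_0=\lfloor T/(3\Lambda)\rfloor\ge1$ cycles. Use $S'=\min\{S,n_0\}$ segments of $n=\lfloor n_0/S'\rfloor$ cycles, and put $\varepsilon=1/(12\sqrt n)$. After these segments, the activity stays at $5$.

Measure savings relative to a sleeping device that knows the type of each phase and reports optimally. Sensing saves $1/2$ in the second phase and $3/4$ in a lively phase. It saves nothing elsewhere.

Let $y$ be the battery level at the end of the second phase. Given the signs, the type of the third phase is independent of $y$. The expected savings of any policy in one cycle are therefore at most

$$\tfrac12(B+p\Lambda-\mathbb Ey)+\tfrac34\alpha(\mathbb Ey+p\Lambda)=\zeta_\theta+\tfrac34\theta\varepsilon\,\mathbb Ey, \tag{18}$$

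where $\zeta_\theta$ does not depend on the policy.

An informed policy attains (18) with $y=B\,\mathbf 1\{\theta=1\}$, up to $O(1)$, as follows.

- In the first phase it sleeps. By a Chernoff bound, the expected unused capacity at the end is $O(1)$.
- In the second phase, it senses whenever the battery is full if $\theta=1$, and whenever possible if $\theta=-1$.
- In the third phase, it senses whenever possible. It learns the type after $O(1)$ slots on average.

Each of the last two phases loses at most one unit to overflow. Since $B+p\Lambda\le0.3\Lambda$, a phase of sensing whenever possible leaves $O(1)$ units on average. Hence the learner's regret in a cycle is at least

$$\tfrac34\varepsilon\,\mathbb E\big|y-B\,\mathbf 1\{\theta=1\}\big|-O(1).$$

Fix all other signs. The sign $\theta$ affects the data only through the $n$ phase types of its segment. The relative entropy between their two laws is at most $\frac{16}3n(2\varepsilon)^2<1/4$. Thus $\mathbb E_+(B-y)+\mathbb E_-y\ge B/2$, and the average regret per cycle is at least

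$$\frac B{64\sqrt n}-O(1).$$

We have $n\le\max\{1,T/(BS)\}$ and $B\ge c_0(T/S)^{1/3}$, so $B/\sqrt n\ge c_0$. For large $c_0$, the constant term is absorbed. The total regret is then

$$\Omega(S'B\sqrt n)=\Omega\big(B\sqrt{S'n_0}\big)=\Omega\big(\min\{T,\sqrt{SBT}\}\big).$$

In the present case $\sqrt{SBT}\ge S^{1/3}T^{2/3}$, so this proves part 2. ∎
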